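# Fair Shares Settle Fast: Tight Convergence Bounds for Reciprocally Fair Federated Learning with Prudent Learning Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL), agents who bear the cost of their data choose strategically how much to contribute. The mechanism $\mathcal M^{\mathsf{Shap}}$ of Murhekar et al. (2025) pays each agent her Shapley share, and its gradient dynamics approach a Nash equilibrium in $O(n^2\kappa^2\log(1/\varepsilon))$ rounds, for $n$ agents and condition number $\kappa$. We determine how far this can be improved when payoffs are sums of *prudent* learning curves: increasing concave functions, with convex derivative, of a nonnegatively weighted amount of data. This class contains the standard power-law and coverage models. For arbitrary convex costs, $O(n\log(1/\varepsilon))$ best responses by random agents shrink the potential gap by a factor $\varepsilon$, with no dependence on $\kappa$. We prove a matching lower bound for small $\varepsilon$. It holds for every randomized protocol that observes responses to payment offers, even if the offers are adaptive, non-concave and unfair. The upper bound follows from a sharp inequality for the Hart–Mas-Colell potential. Examples show that it fails without prudence, and also without the payments.

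## 1. Introduction

Federated learning lets several data holders train one model together. Everyone benefits from the model, but each agent pays for her own data. A growing literature therefore treats contributions as strategies and designs mechanisms with good Nash equilibria (NE) (Blum et al., 2021; Karimireddy et al., 2022; Murhekar et al., 2023).

Murhekar et al. (2025) propose the mechanism $\mathcal M^{\mathsf{Shap}}$, under which each agent's payoff plus payment equals her Shapley share of the total payoff. It is budget-balanced and reciprocally fair, and it uses no information about costs. Since the server does not know the costs, an equilibrium has to be found by interacting with the agents.

For this purpose, Murhekar et al. (2025, Theorem 4.4) let randomly sampled agents take gradient steps, and give a bound of $O(n^2\kappa^2\log(1/\varepsilon))$ rounds. Here $\kappa$ is the ratio between upper and lower bounds on the curvature of the game. Learning curves flatten as data accumulates, so $\kappa$ can be very large. Take their payoff $1-\alpha(1+\|s\|_1)^{-\beta}$, with linear costs and $\tau$ samples available to each agent. Comparing the curvature at zero and at full contribution gives $\kappa\ge(1+\tau)^{\beta+2}$, which exceeds $10^9$ for $\beta=1$ and $\tau=1000$. This raises the following question.

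*How many agent responses does it take to reach the reciprocally fair equilibrium? Is the dependence on curvature necessary, and can a server do better by posting other payments along the way?*

**Our Contributions.** We answer these questions for prudent payoffs (Definition 2.1) and convex costs.

- **A sharp error bound.** The distance from equilibrium, measured in potential, is at most twice the sum of the agents' gains from best responding (Theorem 4.1). This holds at every profile and for every $n$, and the constant 2 is optimal.

- **Convergence without a condition number.** Each best response by a random agent multiplies the expected potential gap by at most $1-\frac1{2n}$ (Theorem 4.2). Costs may be heterogeneous, linear or non-smooth.

- **A matching lower bound.** For small $\varepsilon$, every randomized protocol needs $\Omega(n\log(1/\varepsilon))$ responses to shrink the gap by a factor $\varepsilon$ (Theorem 5.1). The server may know all payoffs, post any upper semicontinuous reward, and observe real-valued answers.

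- **Both ingredients matter.** For general concave payoffs, best-response dynamics need $\Theta(n\kappa\log(1/\varepsilon))$ steps in the worst case, once $\varepsilon$ is small relative to $1/\kappa$ (Theorem 5.3). Without payments, two agents with power-law payoffs can need $\Omega(1/\sqrt\varepsilon)$ steps to reach an $\varepsilon$-NE (Example 4).

Our upper bound concerns agents who optimize their own contribution, exactly or approximately, rather than take a gradient step of a common size. We count responses, and not the time needed to evaluate Shapley shares.

### 1.1. Related Work

The closest work is Murhekar et al. (2025). Alkarmi et al. (2026) study the welfare and individual rationality of $\mathcal M^{\mathsf{Shap}}$ under weighted power laws, and rely on the original convergence result. Maleki et al. (2026) prove linear convergence of gradient dynamics in strongly monotone participation games, again with a squared condition number.

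That Shapley payments induce a potential game is classical (Hart & Mas-Colell, 1989; Monderer & Shapley, 1996; Ui, 2000). The potential has been used to study dynamics in other Shapley games (Augustine et al., 2010; Ben-Porat & Tennenholtz, 2017). It also makes general optimization tools available. Randomized coordinate ascent takes $O(n\kappa\log(1/\varepsilon))$ steps (Nesterov, 2012; Richtárik & Takáč, 2014), and acceleration still leaves a factor $\sqrt\kappa$. Cutting-plane methods avoid $\kappa$ (Nemirovski & Yudin, 1983), but each gradient involves all agents, so they use on the order of $n^2\log(1/\varepsilon)$ responses.

For a quadratic learning curve, the game is a Cournot game with linear demand, and our error bound is elementary. A similar quadratic potential appears in the analysis of contests among identical agents (Ghosh & Goldberg, 2023; Ghosh, 2023). The regularizing effect of averaging over random subsets is also familiar from dropout (Wager et al., 2013). Our contribution is that the constant of the quadratic case holds globally for every prudent curve.

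Among lower bounds, Goldberg & Marmolejo-Cossío (2018) show that bimatrix games need $\Omega(\log(1/\varepsilon))$ best-response queries. Bounds of order $n\log(1/\varepsilon)$ for convex optimization count local queries (Nemirovski & Yudin, 1983) or bits (Tsitsiklis & Luo, 1987). A response in our model is neither local nor a bounded number of bits. Our hard instances borrow the idea of nesting two privately held curves from Assadi et al. (2019).

## 2. Preliminaries

**Problem formulation.** We use the model of Murhekar et al. (2025). Each agent $i\in N=[n]$ chooses a contribution $s_i\in S_i=[0,\tau_i]$, and $\mathcal S=\prod_iS_i$. She receives a payoff $a_i(s)$ and incurs a private cost $c_i(s_i)$. The total payoff is $A=\sum_ia_i$.

For $X\subseteq N$, let $s[X]$ be the vector $s$ with all coordinates outside $X$ set to zero, and let $s(X)=\sum_{i\in X}s_i$. We write $z_+=\max(z,0)$ and $z_+^2=(z_+)^2$.

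### 2.1. Payoffs, costs and prudence

Throughout, payoffs are continuous, non-decreasing and concave. Costs are continuous, non-decreasing and convex.

**Definition 2.1** (Prudence). A continuous function $f:[0,\infty)\to\mathbb R$ is a *prudent curve* if on $(0,\infty)$ it has a nonnegative, non-increasing and convex derivative. An instance is *prudent* if $A$ is a finite sum
$$A(s)=\sum_\ell f_\ell(\langle w_\ell,s\rangle)$$
with prudent curves $f_\ell$ and weights $w_\ell\in\mathbb R^n_{\ge0}$.

For a smooth increasing concave curve, the additional condition is $f'''\ge0$. The name comes from Kimball (1990).

*Example 1* (Power laws). The payoffs $a_i(s)=1-\alpha_i(1+\langle w_i,s\rangle)^{-\beta_i}$, with $\alpha_i,\beta_i>0$ and $w_i\ge0$, give a prudent instance. They include the canonical payoff of Murhekar et al. (2025) and the curves fitted in their experiments.

*Example 2* (Discovery and coverage; Blum et al., 2021). Nonnegative linear payoffs are prudent. So are the payoffs $1-\frac12\sum_xq_{ix}\prod_j(1-q_{jx})^{s_j}$ with $q_{jx}\in[0,1)$. Indeed, each product equals $e^{-\langle w,s\rangle}$ for some $w\ge0$, and $-e^{-t}$ is prudent.

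### 2.2. Shapley payments and Nash equilibrium

Let $\varphi_i^A(s)$ be the Shapley value of $i$ in the cooperative game $X\mapsto A(s[X])-A(0)$. The mechanism $\mathcal M^{\mathsf{Shap}}$ pays her $\varphi_i^A(s)-a_i(s)$, so her utility is
$$u_i(s)=\varphi_i^A(s)-c_i(s_i).$$

**Definition 2.2** (Regret). The regret of $i$ at $s$ is $\mathrm{reg}_i(s)=\max_{z\in S_i}u_i(z,s_{-i})-u_i(s)$. A profile is an *$\varepsilon$-NE* if every regret is at most $\varepsilon$.

### 2.3. The potential

For a set function $v$ with $v(\emptyset)=0$, define
$$\mathrm{Pot}_v(Z)=\sum_{\emptyset\ne X\subseteq Z}\frac{(|X|-1)!\,(|Z|-|X|)!}{|Z|!}\,v(X).$$

**Lemma 2.3** (Hart & Mas-Colell, 1989). *The Shapley value of $i$ in $v$ is $\mathrm{Pot}_v(N)-\mathrm{Pot}_v(N\setminus i)$. For every nonempty $Z\subseteq N$,*
$$|Z|\,\mathrm{Pot}_v(Z)=v(Z)+\sum_{i\in Z}\mathrm{Pot}_v(Z\setminus i).\tag{1}$$

Let $\mu(X)=(|X|-1)!\,(n-|X|)!/n!$, and set
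$$\Phi(s)=\sum_{X\neq\emptyset}\mu(X)\big(A(s[X])-A(0)\big)-\sum_ic_i(s_i).$$
The function $\Phi$ is concave. By Lemma 2.3, $\Phi-u_i$ does not depend on $s_i$. Thus a unilateral move changes $\Phi$ by exactly the mover's gain.

## 3. Protocols and Metrics for Reaching Equilibrium

We give the server broad powers to learn about the costs.

**Definition 3.1** (Protocol). The server knows the sets $S_i$ and all payoff functions. A *query* consists of an agent $i$ and an upper semicontinuous reward $R:S_i\to\mathbb R$. The answer is the smallest maximizer $z$ of $R-c_i$, together with the value and one-sided derivatives of $c_i$ at $z$. A *protocol* makes adaptive, possibly randomized queries and then outputs a profile.

A best response under $\mathcal M^{\mathsf{Shap}}$ is one query. So is a best response under any other upper semicontinuous payment rule. A large reward at a single point forces the agent to choose that point, so a gradient step by one agent is also one query.

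**Definition 3.2** (Gap). Let $\mathsf{Gap}(s)=\max_{\mathcal S}\Phi-\Phi(s)$. A profile is an *$\varepsilon$-solution* if $\mathsf{Gap}(s)\le\varepsilon\,\mathsf{Gap}(0)$.

Every regret is at most the gap. Also $\sum_X\mu(X)=H_n$, the $n$-th harmonic number. Hence $\mathsf{Gap}(0)\le nH_n$ when payoffs lie in $[0,1]$.

**Definition 3.3** (Conditioning). An instance is *$\kappa$-conditioned* if $\Phi$ is differentiable and $\lambda$-strongly concave, each partial derivative is $L$-Lipschitz in each variable, and $L/\lambda=\kappa$.

For smooth instances, these are the hypotheses of Murhekar et al. (2025, Theorem 4.4). That theorem measures error by a projected gradient. Under its hypotheses, using the gap instead affects only the logarithmic factor.

## 4. $\mathcal M^{\mathsf{Shap}}$: Convergence without a Condition Number

### 4.1. Nash equilibria of $\mathcal M^{\mathsf{Shap}}$: an error bound

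Coordinate methods are slow when a joint move helps much more than any individual move. Prudence rules this out under Shapley payments.

**Theorem 4.1.** *In every prudent instance, for all $x,y\in\mathcal S$,*
$$\Phi(y)-\Phi(x)\le2\sum_{i\in N}\Big[u_i\Big(\frac{x_i+y_i}2,x_{-i}\Big)-u_i(x)\Big].\tag{2}$$
*In particular, $\mathsf{Gap}(x)\le2\sum_i\mathrm{reg}_i(x)$. The constant in this last bound is optimal for every $n\ge2$.*

*Proof sketch.* If $A$ has quadratic part $-(\sum_is_i)^2$, then the corresponding part of $\Phi$ is $-\frac12(\sum_is_i)^2-\frac12\sum_is_i^2$. Half of each agent's curvature is then unaffected by the others, which explains the factor 2.

A prudent curve is, up to an affine term, a limit of nonnegative combinations of the truncated quadratics $-(\theta-t)_+^2$. The difficulty is that different coalitions cross $\theta$ in different directions between $x$ and $y$. We handle this by proving a stronger inequality, with an explicit nonnegative remainder that is preserved by the recursion (1). Appendix C gives the full proof.

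### 4.2. Nash equilibria of $\mathcal M^{\mathsf{Shap}}$: best-response dynamics

Fix $k\in[n]$. In each round of *stochastic best response*, a uniformly random set of $k$ agents is sampled. Each of them moves a fraction $1/k$ of the way to a best response. For $k=1$, a random agent simply best responds.

**Theorem 4.2.** *In every prudent instance, for every $k$ and every initial profile $s^0$,*
$$\mathbb E\,\mathsf{Gap}(s^t)\le\Big(1-\frac1{2n}\Big)^t\mathsf{Gap}(s^0).$$
*If responses are optimal only up to an additive error $\nu$, the bound increases by at most $2n\nu$.*

**Implications.** Start from $s^0=0$ with exact responses. By Markov's inequality, $\lceil2n\ln\frac1{\varepsilon\delta}\rceil$ rounds give an $\varepsilon$-solution with probability at least $1-\delta$. If payoffs lie in $[0,1]$, then $\lceil2n\ln\frac{nH_n}{\varepsilon\delta}\rceil$ rounds give an $\varepsilon$-NE with the same probability.

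These bounds do not involve the weights, exponents, dataset sizes or costs. Errors in the responses, such as those from sampling Shapley shares, are not amplified by $\kappa$ either.

## 5. Lower Bounds

### 5.1. A lower bound for all protocols

**Theorem 5.1.** *There are absolute constants $C,\varepsilon_0>0$ such that the following holds for all $n\ge2$ and $0<\varepsilon\le\varepsilon_0$. There is a distribution over prudent, 4-conditioned instances, all with the same $[0,1]$-valued payoffs, on which any protocol making at most $Cn\ln(1/\varepsilon)$ queries outputs an $\varepsilon$-solution or an $\varepsilon$-NE with probability less than $1/100$.*

*Proof sketch.* We group the agents in pairs. Each cost function encodes a binary tree with random signs. The equilibrium of a pair lies at the end of a path through each tree, and each agent's path is steered by her partner's signs. A response can depend on an agent's entire tree. However, to advance $t$ levels along the correct path, it must predict $t-1$ signs of her partner. A counting argument shows that this rarely happens often enough. Appendix D gives the full proof.

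Combining Theorem 5.1 with Theorem 4.2 for $k=1$ gives the query complexity.

**Corollary 5.2.** *For $n\ge2$ and $\varepsilon\le\varepsilon_0$, finding an $\varepsilon$-solution of a prudent instance with probability $2/3$ takes $\Theta(n\log(1/\varepsilon))$ queries in the worst case. The same holds for an $\varepsilon$-NE, if payoffs lie in $[0,1]$ and also $\varepsilon\le1/n$.*

**Implications.** On prudent instances, letting random agents best respond to $\mathcal M^{\mathsf{Shap}}$ is worst-case optimal up to a constant factor. Momentum, adaptive scheduling and temporary payments that give up fairness or budget balance cannot improve the order.

### 5.2. The roles of prudence and of payments

**Theorem 5.3.** *Let $n\ge2$ and $\kappa\ge2$.*

*(i) In every $\kappa$-conditioned instance, stochastic best response satisfies $\mathbb E\,\mathsf{Gap}(s^t)\le(1-\frac1{n\kappa})^t\,\mathsf{Gap}(s^0)$.*

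*(ii) In some $\kappa$-conditioned instance, every sequence of single-agent best responses from $0$ to an $\varepsilon$-solution has length at least $\frac12\lfloor n/2\rfloor(\kappa-1)\ln\frac1{24\kappa\varepsilon}$.*

Part (i) is the standard coordinate-ascent bound, which we include for comparison. The two parts match up to constants for $\varepsilon\le(24\kappa)^{-2}$.

Moreover, prudence is exactly what (2) requires of a smooth curve, once the server may hold some data $b$ of its own.

**Proposition 5.4.** *Let $f\in C^2[0,\infty)$ be non-decreasing and concave. Inequality (2) holds in all two-agent instances with $A(s)=f(b+s_1+s_2)$, $b\ge0$, if and only if $f$ is prudent.*

Finally, prudence alone does not give fast convergence. In Example 4 (Appendix B), removing the payments raises the number of steps from $O(\log(1/\varepsilon))$ to $\Omega(1/\sqrt\varepsilon)$.

## References

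- Alkarmi, L., Chen, P.-Y., and Liu, M. Understanding federated learning through the lens of mechanism design: The role of data heterogeneity. arXiv:2608.00364, 2026.
- Assadi, S., Karpov, N., and Zhang, Q. Distributed and streaming linear programming in low dimensions. *PODS*, 2019.
- Augustine, J., Chen, N., Elkind, E., Fanelli, A., Gravin, N., and Shiryaev, D. Dynamics of profit-sharing games. arXiv:1010.5081, 2010.
- Ben-Porat, O. and Tennenholtz, M. Shapley facility location games. arXiv:1709.10278, 2017.
- Blum, A., Haghtalab, N., Phillips, R. L., and Shao, H. One for one, or all for all: Equilibria and optimality of collaboration in federated learning. *ICML*, 2021.
- Ghosh, A. Best-response dynamics in Tullock contests with convex costs. arXiv:2310.03528, 2023.
- Ghosh, A. and Goldberg, P. W. Best-response dynamics in lottery contests. arXiv:2305.10881, 2023.
- Goldberg, P. W. and Marmolejo-Cossío, F. J. Learning convex partitions and computing game-theoretic equilibria from best response queries. arXiv:1807.06170, 2018.
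- Hart, S. and Mas-Colell, A. Potential, value, and consistency. *Econometrica*, 1989.
- Karimireddy, S. P., Guo, W., and Jordan, M. I. Mechanisms that incentivize data sharing in federated learning. arXiv:2207.04557, 2022.
- Kimball, M. S. Precautionary saving in the small and in the large. *Econometrica*, 1990.
- Maleki, F., Raghavan, K., and Yousefian, F. Incentive-aware federated averaging with performance guarantees under strategic participation. arXiv:2603.20873, 2026.
- Monderer, D. and Shapley, L. S. Potential games. *Games and Economic Behavior*, 1996.
- Murhekar, A., Yuan, Z., Ray Chaudhury, B., Li, B., and Mehta, R. Incentives in federated learning: Equilibria, dynamics, and mechanisms for welfare maximization. *NeurIPS*, 2023.
- Murhekar, A., Song, J., Shahkar, P., Ray Chaudhury, B., and Mehta, R. You get what you give: Reciprocally fair federated learning. *ICML*, 2025.
- Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
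- Nesterov, Y. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM Journal on Optimization*, 2012.
- Richtárik, P. and Takáč, M. Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function. *Mathematical Programming*, 2014.
- Tsitsiklis, J. N. and Luo, Z.-Q. Communication complexity of convex optimization. *Journal of Complexity*, 1987.
- Ui, T. A Shapley value representation of potential games. *Games and Economic Behavior*, 2000.
- Wager, S., Wang, S., and Liang, P. Dropout training as adaptive regularization. *NeurIPS*, 2013.

## A. Discussion and Conclusion

Shapley payments were introduced into this model for fairness. On prudent instances, they also make self-interested updates a query-optimal way to find the equilibrium, up to constants.

Several questions remain. We have not optimized the constants in Theorem 5.1, and the optimality of the constant in Theorem 4.1 does not determine the long-run constant in Theorem 4.2. Our lower bound counts individual responses, so the best number of rounds with parallel queries is open. Finally, we assume that agents respond myopically and do not try to influence later rounds.

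## B. Examples

*Example 3* (The constant 2). Take two agents with $S_i=[0,2]$ and $a_1=a_2=\frac12F(s_1+s_2)$, where
$$F(t)=16-(4-t)_+^2.$$
This curve is prudent, and
$$\Phi(s)=8(s_1+s_2)-s_1^2-s_2^2-s_1s_2-c_1(s_1)-c_2(s_2).\tag{3}$$
With $c_i(z)=5z$, the maximum is $\Phi(1,1)=3$. At $(2,0)$ the gap is 1, and each regret is $1/4$. For larger $n$, add agents with no payoff, no cost and no effect on $A$.

*Example 4* (No payments). Let $\varepsilon\le1/100$ and $\delta=5\sqrt\varepsilon$. Two agents have $S_i=[0,2]$, the common payoff $1-(1+s_1+s_2)^{-1}$, and costs $s_1/(2+\delta)^2$ and $s_2/4$. Without payments, their best responses are $(1+\delta-s_2)_+$ and $(1-s_1)_+$.

Start at $(0,1)$, which is reached from $0$ when agent 2 moves first. Whatever the order of moves, the profiles visited are
$$(0,1),\ (\delta,1),\ (\delta,1-\delta),\ (2\delta,1-\delta),\ \dots$$
For the first $\lfloor1/\delta\rfloor$ moves we have $s_2\ge1/2\ge\delta$. So some agent is at distance $\delta$ from a feasible stationary point of her utility. Between those two points, her utility has second derivative at most $-2/(5/2)^3<-1/8$. Her regret is therefore at least $\delta^2/16>\varepsilon$.

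Under $\mathcal M^{\mathsf{Shap}}$, the initial gap is at most 4. By Theorem 4.2, the same agents reach an $\varepsilon$-NE of that mechanism in $O(\log(1/\varepsilon))$ steps with probability $2/3$.

## C. Proofs from Section 4

The remainder in our induction is the following continuous function on $\mathbb R^2$:
$$B(a,b)=\begin{cases}a^2+b_+^2-\frac12(a+b)_+^2,&a\ge0,\\[2pt] \frac12(a+b)_+^2,&a\le0.\end{cases}$$
It has three properties.

- **(B1)** For $a\ge0$ we have $B(a,b)\ge\frac12(a-b_+)^2$, since $(a+b)_+\le a+b_+$. Hence $B\ge0$ everywhere.
- **(B2)** $B(\theta,\theta)=0$ for every $\theta$.
- **(B3)** $B$ is non-decreasing in the direction $(1,1)$. Its derivative in that direction is $2(a+b_+-(a+b)_+)$ for $a>0$, and $2(a+b)_+$ for $a<0$.

**Lemma C.1.** *Fix $a,b\in\mathbb R$, and for $\xi,\eta\ge0$ let*
$$\psi(\xi,\eta)=B(a+\xi,b+\eta)-B(a,b)+2a_+^2-\tfrac12(2a+\xi-\eta)_+^2.$$
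*If finitely many numbers $x_i,y_i\ge0$ satisfy $\sum_i(y_i-x_i)=a-b$, then*
$$\sum_i\psi(x_i,y_i)\ge a_+^2-b_+^2.$$

*Proof.* Put $\pi=(a+b)_+$ and $\rho=\min\{a_+,(-b)_+\}$. We claim that
$$\psi(\xi,\eta)\ge\pi(\eta-\xi)+\rho\min\{\rho,(\eta-\xi)_+\}.\tag{4}$$
Subtracting $\min(\xi,\eta)$ from both arguments leaves the right side unchanged. By (B3), it does not increase the left side. So we may assume that $\eta=0$ or $\xi=0$.

**Case 1: $\eta=0$.** We must show that $\psi(\xi,0)\ge-\pi\xi$.

(a) Suppose $a\ge0$. Then
$$2\psi=\xi^2+\pi^2-(a+b+\xi)_+^2\ge\xi^2+\pi^2-(\pi+\xi)^2=-2\pi\xi.$$

(b) Suppose $a<0$ and $a+\xi\le0$. Then $2\psi=(a+b+\xi)_+^2-\pi^2\ge0$.

(c) Suppose $a<0<a+\xi$. By (B1),
$$2\psi\ge(a+\xi-b_+)^2-\pi^2-(2a+\xi)_+^2.$$
If $\pi=0$, then $b_+\le-a$. So $a+\xi-b_+\ge2a+\xi$, and the right side is nonnegative. If $\pi>0$, then $a+\xi-b_+=2a+\xi-\pi$. The right side is then at least $-2\pi(2a+\xi)\ge-2\pi\xi$.

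**Case 2: $\xi=0$.** We must show that $\psi(0,\eta)\ge\pi\eta+\rho\min(\rho,\eta)$.

(a) Suppose $a\le0$. Then $\rho=0$, and $2\psi=(a+b+\eta)_+^2-\pi^2\ge2\pi\eta$.

(b) Suppose $a>0$ and $b\ge-a$. Then $\pi=a+b$ and $\rho=(-b)_+$. Using $(2a-\eta)_+^2\le(2a-\eta)^2$ and expanding,
$$\psi-\pi\eta\ge(b+\eta)_+^2-b_+^2-2b\eta-\eta^2=\rho^2-(\rho-\eta)_+^2\ge\rho\min(\rho,\eta).$$

(c) Suppose $a>0$ and $b<-a$. Then $\pi=0$, $\rho=a$, and
$$\psi=g(b+\eta)+2a^2-\tfrac12(2a-\eta)_+^2,\qquad\text{where } g(z)=z_+^2-\tfrac12(a+z)_+^2.$$
The function $g$ is non-increasing on $(-\infty,a]$, and its global minimum is $g(a)=-a^2$. If $\eta\ge2a$, this gives $\psi\ge a^2$, as required. If $\eta<2a$, then $g(b+\eta)\ge g(-a+\eta)$. So $\psi$ is at least its value for $b=-a$, and (b) applies with the same $\pi$ and $\rho$.

This proves (4). We now sum it over $i$. If $\rho>0$, then $\sum_i(y_i-x_i)_+\ge a-b\ge\rho$, and hence $\sum_i\min\{\rho,(y_i-x_i)_+\}\ge\rho$. In all cases,
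$$\sum_i\psi(x_i,y_i)\ge\pi(a-b)+\rho^2.$$
If $a+b\ge0$, then $\rho=(-b)_+$, and the right side equals $a^2-b_+^2$. If $a+b<0$, then $\rho=a_+$, and it equals $a_+^2$. Both values are at least $a_+^2-b_+^2$. ∎

**Lemma C.2.** *Let $f$ be a prudent curve and $x,y\in\mathbb R^n_{\ge0}$. Define*
$$v(Z)=2\sum_{i\in Z}\Big[f\Big(x(Z)+\frac{y_i-x_i}2\Big)-f(x(Z))\Big]-f(y(Z))+f(x(Z)).$$
*Then $\mathrm{Pot}_v(N)\ge0$.*

*Proof.* First let $f(t)=-(\theta-t)_+^2$, and put $W(Z)=B(\theta-x(Z),\theta-y(Z))$. Fix a nonempty $Z$, and write $a=\theta-x(Z)$ and $b=\theta-y(Z)$. Then $W(Z\setminus i)=B(a+x_i,b+y_i)$, and
$$v(Z)=\sum_{i\in Z}\Big[2a_+^2-\tfrac12(2a+x_i-y_i)_+^2\Big]+b_+^2-a_+^2.$$
Since $\sum_{i\in Z}(y_i-x_i)=a-b$, Lemma C.1 gives
$$|Z|\,W(Z)\le v(Z)+\sum_{i\in Z}W(Z\setminus i).$$
By (B2), $W(\emptyset)=0$. Comparing with (1), induction on $|Z|$ yields $\mathrm{Pot}_v(Z)\ge W(Z)\ge0$.

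Now let $f$ be any prudent curve. The quantity $\mathrm{Pot}_v(N)$ is a fixed linear combination of finitely many values of $f$, all in some interval $[0,T]$. It vanishes when $f$ is affine. By passing to $f(\cdot+\delta)$ and letting $\delta\downarrow0$, we may assume that $f'$ is continuous on $[0,T]$.

The piecewise linear interpolants of $f'$ on finer and finer grids converge uniformly. Each is convex and non-increasing, so it has the form $f'(T)+\sum_j\gamma_j(\theta_j-t)_+$ with $\gamma_j\ge0$. After integrating, $f$ is a uniform limit of affine functions plus nonnegative combinations of the curves $-(\theta_j-t)_+^2$. The lemma follows. ∎

**Proof of Theorem 4.1.** Let $P=\Phi+\sum_ic_i$ and $z=(x+y)/2$. Apply Lemma C.2 to each $f_\ell$, with the vectors $(w_{\ell i}x_i)_i$ and $(w_{\ell i}y_i)_i$. Summing over $\ell$ gives
$$P(y)-P(x)\le2\sum_i\big[P(z_i,x_{-i})-P(x)\big].$$
By convexity, $c_i(y_i)-c_i(x_i)\ge2[c_i(z_i)-c_i(x_i)]$. Subtracting these inequalities proves (2), since unilateral changes in $\Phi$ and $u_i$ agree. Taking $y$ to maximize $\Phi$ gives the bound on the gap. Example 3 attains equality. ∎

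**Proof of Theorem 4.2.** Let $U$ be the sampled set, and let $b_i$ be the response of $i\in U$. Then $s^{t+1}=\frac1k\sum_{i\in U}(b_i,s^t_{-i})$. By concavity,
$$\Phi(s^{t+1})\ge\Phi(s^t)+\frac1k\sum_{i\in U}\mathrm{reg}_i(s^t)-\nu.$$
Taking expectations and applying Theorem 4.1,
$$\mathbb E[\mathsf{Gap}(s^{t+1})\mid s^t]\le\mathsf{Gap}(s^t)-\frac1n\sum_i\mathrm{reg}_i(s^t)+\nu\le\Big(1-\frac1{2n}\Big)\mathsf{Gap}(s^t)+\nu.$$
Iterating proves the theorem. ∎

## D. Proofs from Section 5

Both constructions below use $m=\lfloor n/2\rfloor$ pairs of agents, where the payoffs of a pair depend only on its own contributions. The Shapley value is additive and is unaffected by null players. So each pair $p$ plays its own two-agent game, with gap $\mathsf{Gap}_p$, and the gaps add. If $n$ is odd, the remaining agent has no payoff, no effect on $A$, and a known quadratic cost of curvature $\lambda$. Her part of the gap is nonnegative and vanishes at $0$.

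**Proof of Theorem 5.1.** Each pair has the strategy sets and payoffs of Example 3. Dividing all payoffs and costs by 8 puts the payoffs in $[0,1]$. We work before this division, so an $\varepsilon$-NE has regrets at most $8\varepsilon$.

Let $K$ be the largest integer with $50^{-K}>8\sqrt\varepsilon$, and choose $\varepsilon_0$ so that $K\ge100$. Put $M=mK=\Theta(n\log(1/\varepsilon))$. We show that $M/100$ queries are insufficient. By averaging over the protocol's randomness, we may assume that it is deterministic.

**Step 1: the costs.** Let $\omega'$ be the even piecewise linear function with values $1,1,-1,-1,0$ at $0,1,3,\frac72,\frac92$, and value zero beyond $\frac92$. Let $\omega(z)=\int_0^z\omega'$. Then $\omega(z)=z$ on $[-1,1]$, $\omega(z)=0$ for $|z|\ge\frac92$, and $|\omega''|\le1$ almost everywhere.

Each agent $i$ has a binary tree whose nodes are the strings $v$ over $\{\pm1\}$ of length at most $K$. Every internal node receives an independent uniform sign $\sigma_i(v)$. With $h_j=50^{-j}/5$, define centers by
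$$z_i(\emptyset)=1,\qquad z_i(v\zeta)=z_i(v)+h_{|v|}\,\frac{3\sigma_i(v)-\zeta}8\quad(\zeta=\pm1).$$
Let $I_i(v)$ be the open interval with center $z_i(v)$ and radius $5h_{|v|}$. The cost of agent $i$ is
$$c_i(z)=4z+\frac{z^2}2-\sum_{|v|<K}\sigma_i(v)\,h_{|v|}^2\,\omega\Big(\frac{z-z_i(v)}{h_{|v|}}\Big).$$

The term of node $v$ is supported in a compact subset of $I_i(v)$. If $|v|=j$, its two children have centers $h_j/4$ apart, each within $h_j/2$ of $z_i(v)$. Their intervals have radius $h_j/10$. These intervals are therefore disjoint, and they lie where the term of $v$ is affine.

It follows that at almost every point, at most one term of the sum has a nonzero second derivative. Thus $0\le c_i''\le2$ almost everywhere. Also $c_i(0)=0$ and $c_i'(0)=4$. So $c_i$ is convex and increasing, and by (3) the instance is 4-conditioned, with $\lambda=1$ and $L=4$.

**Step 2: the equilibrium.** Call the agents of a pair 1 and 2. Define their *true paths* by $v_1^0=v_2^0=\emptyset$ and
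$$\xi_j=\sigma_1(v_1^j),\qquad\zeta_j=\sigma_2(v_2^j),\qquad v_1^{j+1}=v_1^j\zeta_j,\qquad v_2^{j+1}=v_2^j\xi_j.$$
Let $s_i^*=z_i(v_i^K)$, so that
$$s_1^*=1+\sum_{j<K}h_j\frac{3\xi_j-\zeta_j}8,\qquad s_2^*=1+\sum_{j<K}h_j\frac{3\zeta_j-\xi_j}8.$$
Near $s_1^*$, only the terms on the true path contribute, and they are all affine there. Hence $c_1'(s_1^*)=4+s_1^*-\sum_jh_j\xi_j$, and
$$\partial_1\Phi(s^*)=4-3s_1^*-s_2^*+\sum_jh_j\xi_j=0.$$
The same holds for agent 2. By strong concavity, $\mathsf{Gap}_p(s)\ge\frac12\|s-s^*\|_2^2$ within the pair. Since $c_i(z)\ge4z$, formula (3) also gives $\mathsf{Gap}_p(0)\le\max_t(4t-\frac34t^2)<6$.

At an $\varepsilon$-solution, at least half of the pairs therefore have $\mathsf{Gap}_p\le12\varepsilon$. At an $\varepsilon$-NE, every pair has $\mathsf{Gap}_p\le32\varepsilon$, by Theorem 4.1. In either case, at least half of the pairs satisfy $|s_1-s_1^*|\le8\sqrt\varepsilon$, and so $s_1\in I_1(v_1^K)$.

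**Step 3: the trace.** Append $m$ queries that force agent 1 of each pair to choose her coordinate of the output. After padding, the protocol makes a fixed number $Q\le M/100+m\le M/50$ of queries.

Give each pair a counter $D$, initially zero. When an agent $i$ of the pair answers $z$, increment $D$ repeatedly, as long as $D<K$ and $z\in I_i(v_i^D)$. Let $t_q$ be the number of increments caused by query $q$, and call $\mathbf t=(t_1,\dots,t_Q)$ the *trace*. Queries to the unpaired agent have known answers and $t_q=0$.

Always $\sum_qt_q\le M$, so there are at most $\binom{M+Q}Q$ traces. By Step 2, success implies $\sum_qt_q\ge M/2$. In that case, for some side $r\in\{1,2\}$,
$$\sum_{q\text{ addressed to an agent numbered }r}(t_q-1)_+\ \ge\ \frac{M/2-Q}2\ \ge\ 0.24M.\tag{5}$$

**Step 4: each trace is unlikely.** Fix $\mathbf t$ and $r$. We claim that, with probability at most $2^{-0.24M}$, the trace is $\mathbf t$ and (5) holds. The argument is symmetric, so take $r=1$ and condition on the trees of all agents numbered 1.

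We replay the protocol using $\mathbf t$, reading the remaining signs only as needed. In each pair, the unread signs are exactly those of agent 2 in the subtree rooted at $v_2^D$. To increment $D$, we read $\zeta_D$ and all signs in the subtree of the sibling of $v_2^{D+1}$. At all times, the signs read so far determine $v_1^D$, $v_2^D$ and the interval $I_2(v_2^D)$. They also determine $c_2$ and $c_2'$ outside that interval.

Query $q$ is handled as follows.

- *Query to an agent 1.* Compute her answer $z$ from her known tree, and then perform $t_q$ increments. Just before each of the first $(t_q-1)_+$ increments, *guess* that $\zeta_D$ is the sign $\zeta$ with $z\in I_1(v_1^D\zeta)$. At most one such sign exists.
- *Query to an agent 2.* First perform $t_q$ increments. If now $D=K$, her cost is known, and we compute her answer. Otherwise, answer with the smallest maximizer of $R-c_2$ on the compact set $[0,2]\setminus I_2(v_2^D)$, together with $c_2$ and $c_2'$ at that point.

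The replay stops if an instruction cannot be carried out.

Suppose that the actual trace is $\mathbf t$. By induction on $q$, the replay reproduces the actual run. Indeed, an actual answer of agent 2 lies outside $I_2(v_2^D)$ after its increments, unless $D=K$. So restricting the maximization does not change it.

Every guess is also correct. An answer of agent 1 that causes $t_q$ increments from depth $D$ lies in $I_1(v_1^j)$ for $D\le j\le D+t_q-1$. These memberships identify $\zeta_D,\dots,\zeta_{D+t_q-2}$.

On the other hand, the replay is a fixed procedure in which every guess concerns a sign not yet read. That sign is uniform, given everything read before it. So the probability of making at least $0.24M$ guesses, all of them correct, is at most $2^{-0.24M}$. This proves the claim.

**Step 5: the union bound.** Since $Q\le M/50$,
$$\binom{M+Q}Q\le(51e)^{M/50}\le2^{0.143M}.$$
Summing over traces and the two sides, the success probability is at most $2^{1-0.097M}$. This is less than $1/100$, because $M\ge100$. ∎

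**Proof of Theorem 5.3.** (i) Let $y$ maximize $\Phi$, and put $d=y-x$ and $g=\nabla\Phi(x)$. Strong concavity gives $\mathsf{Gap}(x)\le\sum_i(g_id_i-\frac\lambda2d_i^2)$. Moving coordinate $i$ by $d_i/\kappa$ is feasible, and it gains at least $\frac1\kappa(g_id_i-\frac\lambda2d_i^2)$. Thus $\mathsf{Gap}\le\kappa\sum_i\mathrm{reg}_i$, and the proof of Theorem 4.2 applies with $\kappa$ in place of 2.

(ii) Put $\eta=1/(\kappa-1)\le1$ and $\varrho=1/(1+\eta)$. Let $f$ be continuously differentiable with $f(0)=0$, with $f''=-\eta$ on $(0,\frac32)$, with $f''=-1$ on $(\frac32,3)$, and with $f'=0$ on $[3,\infty)$. In each pair, both agents have $S_i=[0,\frac32]$, payoff $\frac12f(s_1+s_2)$, and a linear cost of slope $\frac12(f'(1)+f'(2))$.

The potential of a pair is $\frac12[f(s_1)+f(s_2)+f(s_1+s_2)]$ minus the costs. It is maximized at $(1,1)$, and it satisfies Definition 3.3 with $\lambda=\eta/2$ and $L=(1+\eta)/2$. These have ratio $\kappa$. With $d=s-(1,1)$,
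$$\tfrac\eta4\|d\|_2^2\le\mathsf{Gap}_p(s)\le\tfrac\eta4\|d\|_2^2+\tfrac14(d_1+d_2)^2.$$
The upper bound is an equality whenever $s_1+s_2\ge\frac32$. It also gives $\mathsf{Gap}_p(0)\le\frac32$.

The first agent to move in a pair chooses $\frac32$, since her marginal utility there is $(1-\eta)/4\ge0$. After that, a best response sets $d_i=-\varrho d_j$, where $j$ is the partner and has moved last. This point is feasible and lies in the region of equality. A repeated move by the same agent changes nothing. So after $t$ moves in a pair, $\|d\|_2\ge\varrho^t/2$ and $\mathsf{Gap}_p\ge\eta\varrho^{2t}/16$.

After $T$ moves in total, convexity of $t\mapsto\varrho^{2t}$ gives
$$\frac{\mathsf{Gap}(s^T)}{\mathsf{Gap}(0)}\ge\frac\eta{24}\,\varrho^{2T/m}\ge\frac1{24\kappa}\exp\Big(-\frac{2T}{m(\kappa-1)}\Big).$$
Rearranging proves the claim. ∎

**Proof of Proposition 5.4.** Shifts of prudent curves are prudent, so Theorem 4.1 gives one direction.

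For the other, take zero costs, $x=(0,t)$ and $y=(\delta,t-\delta)$, where $t>0$ and $\delta\downarrow0$. Write $g_0=-f''(b)$ and $g_1=-f''(b+t)$. The first-order terms on the two sides of (2) agree, and what remains is
$$-\tfrac14(g_0+g_1)\delta^2\le-\tfrac18(g_0+3g_1)\delta^2+o(\delta^2).$$
Hence $g_0\ge g_1$ for all $b\ge0$ and $t>0$. So $f''$ is non-decreasing, and $f'$ is convex. ∎
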